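# MIS without a clock

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms that select a maximal independent set (MIS) with a single beeping signal rely on rounds of equal length. We show that rounds are not needed. Our nodes are anonymous, have one on/off signal, and wake up and take steps at arbitrary times, fixed by an adversary before the execution. They can listen while they signal and know a bound $N$ on the network size $n$. MIS members keep their signal on, and the other nodes stay inhibited but do not halt. Time is measured in units of the slowest step.

If a change of signal reaches all neighbors at once, then on every graph our algorithm covers every node within $O(\log N)$ time of its wake-up, with high probability. Its expected number of beeps is at most twice the expected size of the MIS, plus a constant. Both bounds are optimal up to constant factors in the worst case. If each link is written and read at its own moment within a step, we obtain $O(\log^2 N)$ time. We also show that the remaining assumptions are needed. Every algorithm takes $\Omega(N)$ time without collision detection, $\Omega(n/\log n)$ time without a size bound, and $\Omega(N^{1/9})$ time against an adversary that watches the signals.

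# 1 Introduction

The cells of a developing fly select sensory precursors by inhibiting their neighbors, and the selected cells form a maximal independent set [1]. The cells have no names and do not count their neighbors. Each one senses only whether an inhibitory signal is present. Afek, Alon and Bar-Joseph [2] abstracted this as *the fly model*, in which nodes beep, detect collisions, and know a rough bound on the size of the network. They gave an $O(\log^2 n)$ round MIS algorithm in which the number of beeps, apart from wake-up beeps, is proportional to the size of the MIS.

One assumption of this model has no clear counterpart in a tissue: all nodes work in rounds of the same length. Later work removed collision detection and the size bound [3] and reduced the time to $O(\log n)$ [14], but it kept this assumption. Emek, Smula and Wattenhofer [8] remarked that the beeping model "does not seem to have a natural asynchronous variant", and turned to a model with several distinguishable signals.

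With one signal the usual remedy, a synchronizer, is not available. A node cannot wait for a slow neighbor, because a silent neighbor cannot be told from an absent one. The length of a noisy period says nothing about the number of competitors. Collisions need not be mutual. Finally, between the moment a node hears silence and the moment it reacts, its neighbors may take any number of steps.

In this paper we remove rounds from the fly model and determine the complexity of MIS selection. The adversary chooses the time of every step, with no bound on relative speeds, but does not see the execution.

* In Section 4 a change of signal reaches all neighbors at once, as is usual for beeps. We give an algorithm that never selects two neighbors and covers each node within $O(\log N+\log(1/\varepsilon))$ time with probability $1-\varepsilon$. The time unit depends only on the speeds of that node and its neighbors. The expected number of beeps is at most $2\,\mathbb E|\mathrm{MIS}|+O(1)$. Thus the optimal time of [14] and the optimal message complexity of [2] can be had together, with no synchrony.
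* In Section 5 each link is written and read at its own moment. We show that the slowly rising probabilities of [2] then give $O(\log^2 N)$ time with high probability.
* In Section 6 we prove lower bounds for all algorithms. The time becomes polynomial if we drop collision detection, drop the size bound, let the adversary watch the signals, or ask inhibited nodes to halt.

So the two features of the fly model that synchronous algorithms can do without are both necessary once the clock is gone, and together they suffice.

The main tool is Lemma 4. It shows, with an exponential tail bound, that in *any* set of nodes most beeps succeed. Its proof does not divide the execution into phases. It compares the orders in which the coin flips of a single execution can be exposed.

# 2 Related work

The beeping model is due to Cornejo and Kuhn [5]. Both [5] and [2] allow slots whose boundaries are not aligned, but all slots have the same length. Afek, Alon, Bar-Joseph, Cornejo, Haeupler and Kuhn [3] gave MIS algorithms taking $O(\log^2 n)$ or $O(\log^3 n)$ rounds under several sets of assumptions. They also proved an $\Omega(\sqrt{n/\log n})$ lower bound for adversarial wake-up with no knowledge of the network.

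Scott, Jeavons and Xu [14] obtained $O(\log n)$ synchronous rounds, with collision detection and $O(1)$ expected beeps per node. Their nodes lower their beeping probability after noise and raise it after silence. Ghaffari [9] used related dynamics to obtain a per-node bound of $O(\log\Delta+\log(1/\varepsilon))$ rounds in synchronous message passing, where $\Delta$ is the maximum degree. Holzer and Lynch [10] adapted his algorithm to beeps.

The closest asynchronous results use more than one signal. The stone age algorithm of [8] takes $O(\log^2 n)$ time with constant memory, using a synchronizer that marks each letter with a round number modulo 3. The singing protocol of Irani and Luby [11] converges in $O(\log n)$ time with rounds of varying length, in dynamic networks and with no knowledge of the network. Its agents compete by emitting several notes. We know of no earlier polylogarithmic MIS algorithm for one signal and arbitrary speeds.

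Several of our ingredients are known. Algorithm 1 combines the small initial probability of [1, 2] with the feedback of [14]. Its safety is the flag principle of one-bit mutual exclusion [12]. Aspnes [4] used geometrically rising write probabilities for asynchronous consensus. The variant of Section 5 is a one-bit form of the link register model of Dolev, Israeli and Moran [7]. Splitting variables at random into two classes, as in Lemma 4, is a standard decoupling device [6]. Lemma 7 takes from [3] the idea of jamming a node with freshly woken neighbors. The logarithmic bound in Theorem 4(a) is the usual symmetry argument (see [3, 13]).

# 3 Model

The network is an arbitrary graph $G=(V,E)$ on $n$ nodes. We write $\Gamma(v)$ for the set consisting of $v$ and its neighbors, and $\log$ for $\log_2$. We assume the following.

1. *One signal.* All nodes run the same randomized program. Each has a signal that is either on or off, and is initially off.
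2. *Cycles.* A node performs an infinite sequence of cycles, each made of two operations. In a *listen* it hears *noise* if some neighbor is on, and *silence* otherwise. In the following *update* it may flip coins, and it sets its signal.
3. *Collision detection.* Listening works whether the node's own signal is on or off.
4. *No clock.* A *schedule* assigns distinct times to all operations. It respects the order within each node, and only finitely many operations precede any given time. A node wakes up at its first operation. Nodes do not see these times.
5. *Oblivious adversary.* The schedule may depend on the graph and the program, but is fixed before any coin is flipped.
6. *Size bound.* Nodes are given a number $N\ge n$, unless we say otherwise.

In the *broadcast variant* operations are instantaneous. Synchronous rounds are the special case of a *lock-step* schedule, in which all nodes listen, then all update, and so on.

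The *link variant* is more general. Every ordered pair of neighbors has a link that holds one bit, initially 0, and the operations of a node occupy disjoint time intervals. An update chooses the signal at the beginning of its interval, and writes it on each outgoing link at a separate moment in the interval. A listen reads each incoming link at a separate moment in its interval, and returns noise if it reads a 1. The schedule fixes all these moments.

A node *joins* the MIS by deciding, irrevocably, to keep its signal on for good. No two neighbors may join. A node $v$ is *covered* once a node of $\Gamma(v)$ has joined, so the joined nodes form an MIS when all nodes are covered. Nodes outside the MIS are not asked to halt. Theorem 4(c) shows why.

A node is *timely* if its consecutive operations begin at most one time unit apart. This is the usual normalization of asynchronous time, and it puts no upper limit on speed. The *active time* of a node runs from its wake-up until it is covered. A *beep* is one switching on of a signal, however long the signal then stays on. The *message complexity* is the number of beeps.

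# 4 MIS algorithm for arbitrary speeds

The algorithm is given in Figure 1. A node waits for silence, beeps with some probability, and then listens for a conflict. It does not change its probability while it waits, so a fast node is not penalized repeatedly for one slow beep. The increase after silence is much smaller than the decrease after noise.

```
/* a = 1/128 */
p = 1/N
Repeat
    ** exchange 1 **
    Listen; while the result is noise, stay off and listen again
    With probability min(p,1) switch on
    ** exchange 2 **
    Listen
    If noise then switch off; p = p/2
    else if on then join the MIS and stay on for good
    else p = (1+a)p
```
Figure 1: Algorithm 1, for the broadcast variant.

A cycle in which exchange 1 hears noise is a *waiting cycle*. The other cycles before joining pair up into *trials*. A trial consists of a silent *opening listen*, an update called the *flip*, a *closing listen*, and a *final update*. Its *weight* is the probability $\min(p,1)$ used in the flip. A trial is *spoiled* if its closing listen hears noise, whether or not the node beeped. A beep *fails* if its trial is spoiled, and *succeeds* otherwise.

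The first two lemmas hold in both variants and for any rule that sets $p$ from the node's history.

**Lemma 1** *No two neighbors join the MIS.*

**Proof.** Suppose that neighbors $u$ and $x$ both have successful beeps. Each of them makes its signal visible to the other before its own closing listen, and never withdraws it. Whichever of the two closing listens examines the other's signal later therefore hears noise, a contradiction. ∎

Attach to every update an independent variable, uniform in $[0,1]$. A trial of weight $\pi$ beeps if the variable of its flip is below $\pi$. In the analysis we expose these variables according to a fixed timetable, each at its update or earlier. A rule that selects trials is *predictable* if it selects only trials whose variable is exposed at the flip, and decides using only variables exposed before that one.

**Lemma 2** *Let $S\subseteq V$, and let $\tau$ be the time at which the $k$-th beep by a node of $S$ starts ($\tau=\infty$ if there is none).*

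*(a) For a predictable rule, let $H$ be the number of beeps and $L$ the total weight of the selected trials flipped up to time $\tau$. Then $\mathbb E[e^{H-2L};\,\tau<\infty]\le1$.*

*(b) Let $M$ be the total weight of all trials of $S$ flipped up to time $\tau$. Then $\Pr[\tau<\infty,\ M>2k]\le e^{-k/4}$.*

**Proof.** A selected trial of weight $\pi$ multiplies the running value of $e^{H-2L}$ by a factor with conditional expectation $(1+(e-1)\pi)e^{-2\pi}\le1$. So this value is a nonnegative supermartingale. Optional stopping and Fatou's lemma give (a).

For (b), expose every variable at its update and select all trials of $S$. Since $(1-\pi/2)e^{\pi/2}\le1$, the same argument applies to $2^{-H}e^{L/2}$. Hence $\mathbb E[2^{-k}e^{M/2};\,\tau<\infty]\le1$, and the probability in (b) is at most $(2/e)^k\le e^{-k/4}$. ∎

For the rest of this section we consider Algorithm 1 in the broadcast variant. We allow any $N\ge1$, even one smaller than $n$.

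**Lemma 3** *If the trials that a node flips up to a given time have total weight $\mu$, then those among them that are eventually spoiled have total weight at most $2/N+2a\mu$.*

**Proof.** Follow $p$ to the end of the last of these trials. A spoiled trial of weight $\pi$ decreases $p$ by at least $\pi/2$. An increase occurs only when the node did not beep. In that case $p=\pi<1$ and the increase is $a\pi$. The claim follows because $p$ starts at $1/N$ and stays positive. ∎

Thus little weight is spoiled. This does not yet mean that few beeps fail, because a beep changes the behavior of other nodes and may affect whether its own trial is spoiled. The next lemma deals with this dependence.

**Lemma 4** *For every $S\subseteq V$ and $k\ge1$, the probability that the nodes of $S$ beep at least $k$ times and at least half of their first $k$ beeps fail is at most*
$$2\exp\left(\frac{4|S|}{N}-\frac{k}{16}\right).$$

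**Proof.** Let $\tau$ and $M$ be as in Lemma 2. Among the trials of $S$ flipped up to $\tau$, let $F$ be the number of failed beeps and $M'$ the total weight of the spoiled trials.

Let $\chi$ be a labeling of all nodes as *early* or *late*. We expose each variable of a late node at its update, and each variable of an early node at the listen that precedes its update. The labeling has no effect on the execution. Call a trial of a late node of $S$ *doomed* if the variables exposed before its flip force it to be spoiled, whatever values the remaining variables take. Selecting the doomed trials is a predictable rule, and every doomed trial is spoiled. If $H_\chi$ counts the beeps in doomed trials flipped up to $\tau$, Lemma 2(a) gives
$$\mathbb E\left[e^{H_\chi-2M'};\,\tau<\infty\right]\le1. \tag{1}$$

Now fix an execution and a failed beep of a node $u\in S$, with its flip at time $w$ and its closing listen at time $r$. Choose a neighbor $x$ that is on at time $r$. We claim that the trial of $u$ is doomed whenever $u$ is late and $x$ is early.

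Consider the trial in which $x$ last switched on before $r$. Its opening listen was silent, and $u$ is on throughout $(w,r)$, so this listen took place before $w$. As $x$ is early, the outcome of its flip is already known before $w$. There are two cases.

* The final update of this trial is scheduled after $r$. Then $x$ is on at time $r$ regardless of the remaining variables.
* The final update is scheduled before $r$. Then $x$ stayed on, so its closing listen was silent. That listen precedes $r$, and hence also precedes $w$. So it is known before $w$ that $x$ stays on for good.

This proves the claim. Every failed beep is therefore counted in $H_\chi$ for at least a quarter of all labelings. Averaging (1) over $\chi$, and using the convexity of the exponential in each fixed execution, we get
$$\mathbb E\left[e^{F/4-2M'};\,\tau<\infty\right]\le1 .$$

By Lemma 3, $M'\le 2|S|/N+2aM$. So if $F\ge k/2$ and $M\le2k$, then
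$$\frac F4-2M'\ \ge\ \frac k8-8ak-\frac{4|S|}N\ =\ \frac k{16}-\frac{4|S|}N .$$
By Markov's inequality this has probability at most $e^{4|S|/N-k/16}$. Lemma 2(b) bounds the remaining case $M>2k$. ∎

**Theorem 1** *Run Algorithm 1 in the broadcast variant, with any $N\ge 1$ and any oblivious schedule. Let $v$ have degree $d$, let the nodes of $\Gamma(v)$ be timely, and let $0<\varepsilon\le1/2$. With probability at least $1-\varepsilon$ the active time of $v$ is*
$$O\left(\log N+\frac dN+\log\frac1\varepsilon\right).$$
*In particular, if $N\ge\max(n,2)$ and all nodes are timely, then with probability at least $1-1/N$ all active times are $O(\log N)$.*

**Proof.** Let $k=\lceil16(\ln(2/\varepsilon)+4(d+1)/N)\rceil$. Let $t$ be the start of the first successful beep in $\Gamma(v)$, with $t=\infty$ if there is none. Then $v$ is covered by time $t+2$. By Lemma 4, with probability at least $1-\varepsilon$, fewer than $k$ beeps of $\Gamma(v)$ start before $t$. Assume this. Each of these beeps fails and lasts at most 2 time units.

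A waiting cycle of $v$ that begins before $t$ begins during one of these beeps, and lasts at most 2 units. Together these cycles take at most $4k$ units.

Next consider the trials of $v$ whose closing listen precedes $t$. In each spoiled trial a neighbor starts a beep between the two listens, so fewer than $k$ are spoiled. Each of the others multiplies $p$ by $1+a$. Since $p$ increases only when it is below 1, it never exceeds $1+a$. The number $c$ of unspoiled trials therefore satisfies $(1+a)^c\,2^{-k}/N\le1+a$, which gives $c\le1+90(k+\log N)$.

A trial lasts at most 4 units, and at most one more is in progress at time $t$. Hence the active time is $O(k+\log N)$. For the last statement take $\varepsilon=N^{-2}$ and sum over all nodes. ∎

Nodes outside $\Gamma(v)$ may be arbitrarily slow. The theorem also shows that a bound on the degrees can serve as $N$, and that with no knowledge at all ($N=1$) all active times are $O(n)$ with high probability.

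## 4.1 Message complexity

Every member of the MIS must beep, so the following bound is optimal up to a constant factor.

**Theorem 2** *Run Algorithm 1 in the broadcast variant, with $N\ge n$ and any oblivious schedule. Let $B$ be the total number of beeps and $m$ the number of nodes that join. Then $\Pr[B\ge2m+j]=O(e^{-j/16})$ for all $j\ge1$. Hence $\mathbb E B\le2\,\mathbb E m+O(1)$.*

**Proof.** Only $m$ beeps succeed. If $B\ge 2m+j$, then for $k=2m+j$ at least half of the first $k$ beeps fail. By Lemma 4 with $S=V$, the probability that this happens for some $k\ge j$ is at most $\sum_{k\ge j}2e^{4-k/16}$. ∎

# 5 Separate delays on the links

In the link variant the proof of Lemma 4 breaks down. A beep of $u$ may reach one neighbor early, alter the execution elsewhere, and so cause a beep by another neighbor that it has not yet reached. We handle this by returning to the slow growth used in [2].

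Assume $N\ge\max(n,2)$, and set
$$k=\lceil8\ln N\rceil+5,\qquad b=\frac1{2000k}.$$
*Algorithm 2* is Algorithm 1 with a different rule for $p$. It starts with $p=b/N$ and multiplies $p$ by $1+b$ after every trial, spoiled or not.

**Theorem 3** *Run Algorithm 2 in the link variant, with $N\ge\max(n,2)$ and an oblivious schedule in which all nodes are timely. No two neighbors join, and with probability at least $1-1/N$ all active times are $O(\log^2N)$.*

A trial is flipped, and its beep starts, at the beginning of its first update. Its *span* is the closed interval from that moment to the end of its closing listen. A successful beep is *confirmed* at the end of its span.

A trial of $u$ is *disturbed* if, between the beginning of its opening listen and the end of its span, a neighbor starts a beep or a link into $u$ changes from 0 to 1. One beep of a neighbor disturbs at most two trials of $u$.

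Fix a node $v$ and let $S=\Gamma(v)$. Expose all variables of nodes outside $S$ in advance, and those of $S$ at their updates. Consider a trial of $S$ flipped at time $w$. Its *forecast* is the execution that agrees with the real one before $w$, and in which all flips of $S$ from $w$ on, this one included, are forced to produce no beep. The trial is *risky* if in its forecast

* it is disturbed, or
* the trials of $S$ flipped in its span after $w$ have total weight more than $1/16$.

Otherwise it is *safe*. Whether a trial is risky is known before its flip.

**Lemma 5** *Suppose that a safe trial of $u$ beeps at time $w$. Let $E_1$ be the continuation in which all later flips of $S$ are forced to produce no beep. In $E_1$ the beep succeeds, and the trials of $S$ flipped in its span after $w$ have total weight at most $1/16$.*

**Proof.** Let $E_0$ be the forecast. The opening listen read 0 on every link into $u$, and the trial is undisturbed in $E_0$. So in $E_0$, throughout the span, all these links hold 0 and no neighbor of $u$ starts a beep.

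We show, by induction over the events in the span, that every node $x\ne u$ chooses the same signals in $E_0$ and $E_1$. Only links out of $u$ can differ, so $x$ behaves identically in both executions until it first reads a 1 from $u$ in $E_1$. Suppose it does. At that moment $x$ is listening, so its last update is complete. Its link to $u$ holds 0, and therefore $x$ is off. For the rest of the span $x$ stays off in $E_0$, where it starts no beep. It also stays off in $E_1$, where its listens return noise and it flips no further trial. This completes the induction.

It follows that the closing listen of $u$ is silent in $E_1$. It also follows that every trial flipped during the span in $E_1$ is flipped in $E_0$ with the same weight. ∎

Say that a node $u$ is *overloaded* at time $\tau$ if the $k$-th beep of $\Gamma(u)$ starts at $\tau$ and no beep of $\Gamma(u)$ has yet been confirmed.

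**Lemma 6** *With probability at least $1-1/N$ no node is ever overloaded.*

**Proof.** With $S=\Gamma(v)$, let $\tau$ and $M$ be as in Lemma 2. Let $A$ be the event that $v$ is overloaded at $\tau$, no node is overloaded earlier, and $M\le2k$. Assume $A$, and consider only the trials of $S$ flipped up to $\tau$.

The weight of a trial is at most $b/N$ plus $b$ times the total weight of the earlier trials of the same node. So any collection that has at most one trial from each node has weight at most
$$W:=3bk\ \ge\ b|S|/N+bM .$$

*Disturbed trials.* Let $u\in S$ have at least one trial, and let its last trial open at time $o<\tau$. The opening listen was silent and $u$ had not joined, so no beep of $\Gamma(u)$ was confirmed before $o$. As $u$ was not overloaded, fewer than $k$ beeps of $\Gamma(u)$ started before $o$. Hence at most $2(k-1)+1$ trials of $u$ are disturbed in the real execution. The disturbed trials of $S$ thus have total weight at most $2kW$.

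*Risky trials.* Mark the starts of the $k$ beeps. Also mark each flip at which the accumulated weight of $S$ reaches or passes a new positive multiple of $1/16$. There are at most $33k$ marks, so the trials whose spans contain a mark have total weight at most $33kW$.

Take a trial whose span contains no mark. The span ends before $\tau$ and no beep of $S$ starts in it. So the forecast agrees with the real execution to the end of the span. The weight flipped in the span is less than $1/16$, so the trial is risky only if it is really disturbed. Altogether the risky trials have weight at most
$$35kW=105\,bk^2\le k/16 .$$

*Counting beeps.* Select a trial of $S$ if it is risky, or if the latest beep of $S$ before its flip came from a safe trial whose span is not yet over. This rule is predictable. After a safe beep the real execution follows $E_1$ up to the next beep of $S$. By Lemma 5, trials of the second kind therefore have weight at most $1/16$ for each beep. The selected weight is $L\le k/8$.

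For each $j<k$, at least one of the beeps $j$ and $j+1$ is selected. Indeed, suppose beep $j$ is safe. Then beep $j+1$ starts within its span, since otherwise Lemma 5 shows that beep $j$ is confirmed before $\tau$. So $H\ge(k-1)/2$ beeps are selected, and Lemma 2(a) gives
$$\Pr[A]\le e^{k/4-(k-1)/2}=e^{1/2-k/4}.$$

Adding the bound of Lemma 2(b), the probability that $v$ is overloaded and no node is overloaded earlier is at most $3e^{-k/4}\le N^{-2}$. Sum over $v$. ∎

**Proof of Theorem 3.** Safety is Lemma 1. Assume that no node is overloaded. Let $t$ be the first confirmation in $\Gamma(v)$, with $t=\infty$ if there is none. Then $v$ is covered by time $t+1$, and fewer than $k$ beeps of $\Gamma(v)$ start before $t$. Within 3 units of its start, each of these beeps is confirmed or erased from all links. So $v$ spends $O(k)$ time in waiting cycles before $t$.

After $O(k\log(N/b))=O(\log^2N)$ trials the weight of the trials of $v$ is 1. Every later trial is a beep, so fewer than $k$ more are flipped before $t$. Each trial lasts at most 4 units. ∎

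# 6 Lower bounds

The bounds in this section apply to arbitrary programs with unlimited memory. We prove them in the broadcast variant, so they hold in the link variant too. They use the adversary's control of wake-up times as well as speeds.

Fix $N\ge8$ and an integer $T\ge1$. An execution is *wrong* if two neighbors join or some active time exceeds $T$. An algorithm *runs in time $T$* if it is wrong with probability at most $0.1$ on every graph with at most $N$ nodes, under every schedule in which all nodes are timely.

Suppose such an algorithm is wrong with probability $\delta$ on a graph with $m\le N$ nodes. Taking disjoint copies gives $(1-\delta)^{\lfloor N/m\rfloor}\ge0.9$, and so
$$\delta\le m/N. \tag{2}$$

Any finite sequence of operations can be placed within one time unit and then extended to a timely schedule. We often describe only that sequence. We regard the coins of each node as a private random *tape*. Two consequences of (2) will be used repeatedly.

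* **(S)** A node that hears only silence joins within $T$ cycles with probability at least $1-1/N$. To see this, take an isolated node whose operations are one unit apart.
* **(N)** A node that hears only noise ever joins with probability at most $4/N$. To see this, take an edge and let one endpoint run $T$ cycles before the other wakes up.

By (S) there is a cycle $\ell^*\le T$ in which a node that hears only silence first switches on with probability at least $1/(2T)$. Call a tape with this behavior *punctual*.

## 6.1 Symmetry, collision detection and halting

**Theorem 4** *Suppose an algorithm runs in time $T$.*

*(a) $T\ge\log N-2$.*

*(b) If a node that listens while it is on learns nothing, then $T\ge N/8$.*

*(c) If an execution also counts as wrong unless every node joins or halts outside the MIS within time $T$ of its wake-up, then $T\ge N/24$.*

**Proof.** (a) Run the two ends of an edge in lock-step, each with its operations one unit apart. Given that both have produced the same specified sequence of signals, they have heard the same, and their tapes are independent and identically distributed. So their next signals agree with probability at least $1/2$. The same holds for whether they have joined. Hence, with probability at least $2^{-T-1}$, both or neither have joined after $T$ cycles. Apply (2).

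(b) For a node that hears only silence and joins within $T$ cycles, consider the last listen that it performs while off. For some $j\le T$, with probability at least $1/(2T)$, the node joins and this is listen $j$. On an edge $\{u,x\}$, run $u$ through listen $j$, then $x$ for $T$ cycles, then $u$ for $T$ cycles. With probability at least $1/(4T)$, node $x$ joins while $u$ is off, and $u$ then joins without hearing anything more. Apply (2).

(c) As in (N), a node that hears only noise halts within $T$ cycles with probability at least $1-4/N\ge1/2$. On a path $x,u,v$, run $u$ through listen $\ell^*$, then $x$ for $T$ cycles, then one update of $u$, then $v$ for $T$ cycles. With probability at least $1/(8T)$, the tape of $u$ is punctual, $x$ joins, and $v$ halts. Now only $u$ can cover $v$, so the execution is wrong. Apply (2) with $m=3$. ∎

## 6.2 The size bound

From now on let $k=2T+2$. A *decoy* is a graph with some *marked* nodes, together with a finite sequence of operations that is split into two parts. With probability at least $1-1/(10k)$ it must satisfy both of the following conditions.

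1. After the first part some marked node is on.
2. After the second part every marked node that is awake has a neighbor that has joined.

A decoy thus produces noise from nodes that cannot join without making the execution wrong.

**Lemma 7** *If an algorithm runs in time $T$ and has a decoy with $m$ nodes, then $N=O(k(m+\log k))$.*

**Proof.** Take nodes $v$ and $y$, and a set $Y$ of $s=\lceil10k\ln(10k)\rceil$ nodes adjacent to both. Add $k$ copies of the decoy, and connect their marked nodes to $v$. Suppose that this graph has at most $N$ nodes. Let $q_j$ be the probability that a node that hears only noise is on after $j-1$ cycles. Call $j$ *quiet* if $q_j<1/(10k)$.

The schedule has $k$ stages of half a time unit each. Just before the first stage, $y$ runs $T$ cycles. In stage $j$:

* if $j$ is quiet, the first part of decoy $j$ is run;
* $v$ listens;
* if $j$ is quiet, the second part of decoy $j$ is run;
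* $v$ updates, and then every node of $Y$ and every other awake node except $v$ performs two operations.

After the last stage the remaining nodes wake up, and the schedule continues in any timely manner. Each of the following events is determined by the tapes.

* Node $y$ joins in its first $T$ cycles, and $v$ does not join if it hears only noise. This fails with probability at most $5/N$.
* For every quiet $j\le k$, node $v$ is off after $j-1$ cycles of noise. This fails with probability at most $0.1$.
* For every other $j\le k$, some node of $Y$ is on after $j-1$ cycles of noise. This fails with probability at most $ke^{-s/(10k)}\le0.1$.
* Every decoy, run in isolation, satisfies both conditions. This fails with probability at most $0.1$.

As $N\ge s\ge100$, all four events hold with probability more than $1/2$. In that case the nodes of $Y$ hear only noise. By induction on the stages, so does $v$. In a quiet stage $v$ is off, so the decoy runs as in isolation and supplies the noise. In any other stage $Y$ supplies it.

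At the end of stage $k$, node $v$ has been awake for more than $T$ units and has not joined. Each of its awake neighbors is adjacent to a node that has joined. So either $v$ is uncovered or two neighbors have joined. This contradiction shows that $N<km+s+2$. ∎

**Theorem 5** *(a) If a single program, which is given no size bound, runs in time $T(N)$ for every $N$, then $T(N)=\Omega(N/\log N)$. The constant depends on the program.*

*(b) If an algorithm that is given $N$ runs in time $T$, and an isolated node joins within $t$ cycles with probability at least $1/2$, then $t=\Omega(\log N/\log(2T))$.*

**Proof.** Both claims are immediate if $N<30k$, so assume otherwise. Let $P_\ell$ be the probability that a node that hears only silence has switched on at least once in its first $\ell$ cycles. Thus $P_0=0$. Let $J=60k\ln(30k)$, and suppose that
$$P_\ell>0\quad\text{and}\quad P_{\ell-1}\le P_\ell/J. \tag{3}$$

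Take a star with $h=\lceil\ln(30k)/P_\ell\rceil$ leaves, all marked. In the first part, every leaf runs through listen $\ell$, then the center runs $T$ cycles, and then every leaf performs one update. The second part is empty.

The decoy conditions can fail only if some leaf switches on before cycle $\ell$, or no leaf switches on by cycle $\ell$, or the center fails to join in silence. The probabilities are at most $hP_{\ell-1}$, $e^{-hP_\ell}$ and $1/N$, and each is at most $1/(30k)$. So the star is a decoy, and Lemma 7 gives
$$N=O(k\log k/P_\ell).$$

For (a), take the first $\ell$ with $P_\ell>0$. It satisfies (3), and $P_\ell$ does not depend on $N$.

For (b), take the largest $\ell\le t$ with $P_{\ell-1}\le P_\ell/J$. There is one, since $\ell=1$ qualifies. Then $P_\ell\ge J^{-(t-\ell)}P_t\ge J^{-t}$. So (3) holds and $N\le(2T)^{O(t)}$. ∎

By Theorem 1 with $N=1$, part (a) is tight up to a logarithmic factor. Part (b) concerns very loose size bounds, which were also studied in [2]. In any algorithm with time polylogarithmic in $N$, even an isolated node needs $\Omega(\log N/\log\log N)$ cycles.

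## 6.3 An adversary that watches the signals

An *adaptive* scheduler chooses each operation after seeing the signals so far. It sees neither internal states nor future coins. Lemma 7 and its proof remain valid if the algorithm runs in time $T$ against adaptive schedulers and the operations of the decoy are chosen adaptively.

**Theorem 6** *For all sufficiently large $N$, an algorithm that runs in time $T$ against adaptive schedulers has $T>N^{1/9}$.*

**Proof.** Suppose $T\le N^{1/9}$. Call a tape *good* if it has two properties. First, a node that hears only silence joins within $T$ cycles. Second, a node that hears silence until it first switches on, and noise afterwards, switches off within $T$ further cycles.

For $j\le T$, let $s_j$ be the probability that in the second experiment the node switches on in cycle $j$ and stays on for $T$ further cycles. On an edge run in lock-step, both ends do so with probability $s_j^2$. Given this, the execution is wrong with probability at least $1/2$, as in Theorem 4(a). By (2), $s_j\le2/\sqrt N$. So a tape fails to be good with probability at most $1/N+2T/\sqrt N\le3T/\sqrt N$.

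Let $g=\lceil2T\ln(30k)\rceil$. A *block* is a complete bipartite graph with sides $\{z,u\}$ and $X$, where $|X|=g$ and only $u$ is marked. The decoy consists of $g$ disjoint blocks. To *prime* a node is to run it until it is on or has performed listen $\ell^*$, and then pause it. The scheduler proceeds as follows, cutting off each run after $T$ cycles.

1. Take the next unused block and prime $z$. If $z$ is on, abandon the block. Otherwise prime all of $X$ and let $z$ update. If $z$ is now off, abandon the block. Repeat this step until some block is not abandoned, or stop if none is left.
2. In that block, run each node of $X$ that is on until it is off. Then wake $u$ and run it until it is on. This ends the first part.
3. Let the nodes of $X$ that are still paused after listen $\ell^*$ update, one at a time, until one of them, $x$, is on. Run $z$ and $u$ until they are off. Then run $x$ for $T$ cycles.

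Step 1 chooses the first block whose node $z$ has a punctual tape. Assume that there is such a block, that some tape in its set $X$ is punctual, and that all tapes are good.

All nodes hear silence while they are primed. In step 2 the nodes of $X$ that are on hear $z$, and so they switch off. Then $u$ hears silence and switches on. In step 3 a punctual node $x$ switches on. Both $z$ and $u$ heard only silence until they switched on. They now hear $x$, and so they switch off. Node $x$ has heard only silence and continues to do so, and therefore it joins. Since $u$ is the only marked node that is awake, both decoy conditions hold.

Each of the first two assumptions fails with probability at most $(1-1/(2T))^g\le1/(30k)$. The third fails with probability at most $3Tg(g+2)/\sqrt N$. For large $N$ this is also at most $1/(30k)$, because $kTg^2=O(N^{4/9}\log^2N)$.

We thus have a decoy with $g(g+2)$ nodes. Lemma 7 gives $N=O(N^{1/3}\log^2N)$, a contradiction. ∎

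# 7 Conclusions and future work

Nodes with one signal and no common clock can select an MIS in logarithmic time, with a number of beeps proportional to its size, when signals reach all neighbors at once. They need collision detection, a rough size bound, and timing that does not react to their signals. If any one of these is removed, the time becomes polynomial.

In the link variant a gap remains between $\Omega(\log N)$ and $O(\log^2N)$, and we do not know whether Algorithm 1 stays logarithmic there. It would also be useful to know how the time against an adaptive scheduler depends on a bound on the ratio of speeds, since the pace of a real cell may depend on whether it is signaling.
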